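# Multiple-Index Regression with One Continuous Predictor: Optimal Rates for the Link Functions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider a regression mean that is a sum of $M\ge2$ unknown link functions of unknown linear indices. The predictors are one continuous variable and a factor with $L$ levels, so the indices have no joint density. We assume that the index vectors are linearly independent, that translates of the links satisfy no linear relation, and that the range of the continuous variable is long relative to the factor effects. For $L>M$ and almost all coefficients, $M$ can be estimated consistently and the coefficients at rate $n^{-1/2}$. For such coefficients we determine the minimax exponent for recovering links of Sobolev smoothness $s\ge1$, up to constants, on an interior interval. The univariate rate $n^{-s/(2s+1)}$ is attainable if and only if $L\ge\max(M+2,5)$. For $L=\max(M+1,4)$ it is missed by a factor that grows more slowly than any power of $n$. In the remaining case, $M=2$ and $L=3$, the exponent is $s/(2s+2)$. For $L\le M$ the links are not identifiable. The proofs combine a division theorem for entire matrix functions with inverse moments of random matrices.

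*Key words:* concurvity, Diophantine approximation, discrete predictors, minimax rate, projection pursuit regression, semi-parametric regression

## 1. Introduction

Projection pursuit regression (Friedman & Stuetzle, 1981) represents a mean response as $\sum_{k=1}^M g_k(\boldsymbol x^T\boldsymbol\beta_k)$. It allows interactions while requiring only univariate functions, and the fitted links $g_k$ are commonly plotted and interpreted one at a time. This practice presumes that the data determine the individual terms.

Chiou & Müller (2003) combined the model with an unknown variance function, and advocated it in particular for discrete predictors. In their medfly analysis, four indices are fitted to one continuous predictor, lifetime, and a treatment with seven levels. Their theory does not settle whether such a fit is meaningful. Their identifiability condition lets the predictor vector vary over all of Euclidean space. Their rate for one link assumes that the other links are already estimated consistently, and the coefficients at rate $n^{-1/2}$.

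Later identifiability results also use predictors that vary over an open set (Lin & Kulasekera, 2007; Yuan, 2011; Chen & Samworth, 2016). With a non-additive link, the standard conditions give each index its own continuous predictor (Ichimura & Lee, 1991). Discrete predictors are well understood for a single index (Härdle & Marron, 1990; Horowitz & Härdle, 1996). The *sum* of several ridge functions can be estimated at essentially the univariate rate (Chen, 1991; Baraud & Birgé, 2014), but the classical results for additive *components* assume a joint density (Stone, 1985; Mammen, Linton & Nielsen, 1999). In the medfly design, all indices differ by constants within each treatment group. The vector of indices lies on seven parallel line segments, which is an extreme form of concurvity (Buja, Hastie & Tibshirani, 1989).

In this study we determine what can be learned from one continuous predictor and a factor with $L$ levels, for every $M\ge2$. We require independent index vectors, links with independent translates, and a sufficiently long range of the continuous predictor. For almost all coefficients, the minimax $L^2$ rate for links of smoothness $s\ge1$, on an interior interval and up to constants, is as follows.

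| Number of levels | Rate for the links |
|---|---|
| $L\ge\max(M+2,5)$ | $n^{-s/(2s+1)}$ |
| $L=\max(M+1,4)$ | $n^{-s/(2s+1)+o(1)}$, but not $n^{-s/(2s+1)}$ |
| $L=3$, $M=2$ | $n^{-s/(2s+2)+o(1)}$ |
| $L\le M$ | not identifiable |

Thus one continuous predictor can support arbitrarily many indices, each link being estimated at the rate available if it were observed alone. The upper bounds hold with $M$, the coefficients and the variance function unknown. The lower bounds hold with all three known.

The closest earlier rate results concern deconvolution. For $M=2$ and known coefficients, differencing between levels gives convolutions of $g_2'$ with indicators of intervals. Johnstone & Raimondo (2004) showed that periodic deconvolution of this kind is governed by Diophantine approximation. De Canditiis & Pensky (2006) and Pensky & Sapatinas (2011) treated several channels, with upper bounds that lose a power of $n$ to this effect for each fixed number of channels. These papers have one unknown function and known kernels. Our problem is matrix valued and non-periodic, and the operator is unknown.

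We borrow three ideas. Eliminating unknown signals through relations between channels comes from blind system identification (Xu *et al.*, 1995); sums of delayed signals are also studied in source separation (Omlor & Giese, 2011). Compactly supported inverses obtained from Bézout equations come from Berenstein & Yger (1983) and Casey & Walnut (1994). The tool that controls our inverse is the division theorem of Skoda (1978).

The model and its identifiability are described in section 2, the estimators in section 3 and their asymptotic properties in section 4. Section 5 has concluding remarks, and the proofs are in the appendices.

## 2. The model with one continuous predictor

### 2.1. Model and assumptions

Observation $i$ has a continuous predictor $t_i\in[-R,R]$ and a level $\ell_i\in\{1,\dots,L\}$, coded by indicators with level 1 as baseline. Each index is assumed to involve $t$, and is scaled so that $\boldsymbol\beta_k=(1,\theta_{2k},\dots,\theta_{Lk})^T$. With $\theta_{1k}=0$ and $M\ge2$, the model is

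$$E(y_i)=\mu_{\ell_i}(t_i),\qquad \mu_\ell(t)=\sum_{k=1}^M g_k(t+\theta_{\ell k}),\qquad Var(y_i)=\sigma^2(E(y_i)).\tag{1}$$

Fix known constants $\rho,\gamma,r>0$. Let $\Theta_m$ be the compact set of $L\times m$ matrices $\theta$ that have zero first row and entries in $[-\rho,\rho]$, and for which $(\boldsymbol\beta_1,\dots,\boldsymbol\beta_m)$ has smallest singular value at least $\gamma$. To fix the labels, we also require $\theta_{21}\le\dots\le\theta_{2m}$. The $k$th column of $\theta$ is written $\theta_k$.

(M1) The $y_i$ are independent, their fourth central moments are bounded by a fixed constant, and $\sigma^2(\cdot)$ is continuous.

(M2) Divide $[-R,R]$ into $\lceil n^{2/3}\rceil$ equal bins $B$, and let $N_{\ell B}$ count the observations of level $\ell$ in $B$. There are positive continuous functions $f_\ell$ on $[-R,R]$ such that $N_{\ell B}/(n\int_Bf_\ell)\to1$, uniformly in $\ell$ and $B$.

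(M3) $L\ge M+1$ and $\theta\in\Theta_M$.

(M4) $R\ge r+4M\rho$.

(M5) Each $g_k$ belongs to the Sobolev space $H^s(\mathbb R)$, where $s\ge1$.

(M6) The constant function and the translates $g_k(\cdot+a)$, for $1\le k\le M$ and $|a|\le(M+1)\rho$, are linearly independent on $(-r,r)$.

The design is treated as fixed. Condition (M2) holds for quantile designs, and almost surely for random sampling from the densities $f_\ell$. Only the values of the links on $[-R-\rho,R+\rho]$ enter the model.

Conditions of the type (M4) and (M6) are needed. If the entries of $\theta_1$ are more than $2R$ apart, the first index alone can reproduce any smooth means. If $g_1=g_2$, then $\theta_{\ell1}$ and $\theta_{\ell2}$ can be exchanged within a single level.

As an illustration of (M6), suppose that on the relevant range $g_k(u)=a_k/\{1+e^{-b_k(u-d_k)}\}$, with $a_k\neq0$ and distinct $b_k>0$. A linear relation extends to the complex plane. A term with the largest participating $b_k$ has a pole at height $\pi/b_k$ that no other term can cancel, so (M6) holds. Adding polynomials to the links does not affect this argument, and the $a_k$ may be arbitrarily small. Hence (M6) holds on a dense set of links.

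### 2.2. Identifiability

We call $\theta$ *generic* if the numbers $\theta_{\ell k}$, $\ell\ge2$, are linearly independent over the rationals. Almost every $\theta$ is generic. Define the $L\times M$ matrix

$$A_\theta(z)=(e^{iz\theta_{\ell k}}),\qquad z\in\mathbb C.$$

Let $\vartheta$ be an $L\times m$ matrix, $S$ a set of $m+1$ levels, and $u=(u_1,\dots,u_L)$ a vector of functions. Put

$$D_S(\vartheta)u(t)=\sum_\pi \operatorname{sgn}(\pi)\,u_{\pi(m+1)}\Big(t+\sum_{j=1}^m\vartheta_{\pi(j)j}\Big),$$

where $\pi$ runs over the bijections from $\{1,\dots,m+1\}$ to $S$. If $u_\ell=g(\cdot+v_\ell)$ for a vector $v$, then

$$D_S(\vartheta)u=\sum_a c_a\,g(\cdot+a),\quad\text{where}\quad \sum_ac_ae^{iza}=\det[A_\vartheta(z),e^{izv}]_S.\tag{2}$$

Here $e^{izv}$ is taken entrywise and the subscript selects the rows in $S$. A determinant with a repeated column vanishes, so $D_S(\theta)\mu=0$ whatever the links are.

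**Proposition 1**

*Assume (M3)–(M6) and let $\theta$ be generic.*

*(a) If $m\le M$, $\vartheta\in\Theta_m$ and $D_S(\vartheta)\mu=0$ on $(-r,r)$ for all $S$, then $m=M$ and $\vartheta=\theta$.*

*(b) If $h$ has zero first row and $\frac{d}{d\epsilon}D_S(\theta+\epsilon h)\mu|_{\epsilon=0}=0$ almost everywhere on $(-r,r)$ for all $S$, then $h=0$.*

When $L\le M$, the links are not identifiable up to constants, even for known $\theta$. Indeed, $A_\theta(z)\mathbf c=0$ for some $z\ne0$ and $\mathbf c\ne0$. This is clear for $L<M$. For $L=M$, the determinant is an exponential sum vanishing at zero, so it is not a single exponential and has infinitely many zeros. Adding the real or imaginary parts of $c_ke^{izu}$ to the links on $[-R-\rho,R+\rho]$ then leaves $\mu$ unchanged.

## 3. Estimating the model components

### 3.1. Coefficients and number of indices

Let $\tilde\mu_\ell$ be the step function that equals, on each bin, the average response of level $\ell$ in that bin. Choose real functions $\varphi_j\in C_c^\infty(-r,r)$ whose span is dense in $L^2(-r,r)$, scaled so that $\sum_j\|\varphi_j\|_{C^3}<\infty$. Define the square-summable sequence

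$$U(\vartheta;u)=\Big(\int\varphi_j\,D_S(\vartheta)u\Big)_{S,j}=\sum_\ell\int_{-R}^RK_\ell(t;\vartheta)u_\ell(t)\,dt.\tag{3}$$

The entries of $K_\ell$ are signed sums of translates of the $\varphi_j$.

For each $m<L$ with $r+4m\rho\le R$, minimize $\|U(\vartheta;\tilde\mu)\|$ over $\Theta_m$. Let $\hat M$ be the smallest $m$ for which the minimum is at most $n^{-1/4}$, or 1 if there is none. Let $\hat\theta$ be the corresponding minimizer. All minimizers are chosen measurably. This step does not estimate the links.

### 3.2. Link functions

Fix a compact interval $I\subset(-r,r)$ of positive length, and a non-negative $\chi\in C_c^\infty(-r,r)$ equal to one on $I$. For $j\in\mathbb Z$, put

$$\chi_j(u)=\chi(u)(e^{-i\pi ju/r}-a_j),$$

where the constant $a_j$ makes $\int\chi_j=0$. Given $\vartheta$, let $\psi^\vartheta_{jk}$ be the element $\psi$ of $L^2([-R,R];\mathbb C^L)$ of smallest norm that, extended by zero, satisfies

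$$\sum_\ell\psi_\ell(u-\vartheta_{\ell k'})=1_{\{k'=k\}}\,\chi_j(u)\quad\text{for all }k'\text{ and almost all }u\in\mathbb R.\tag{4}$$

If the true coefficient matrix is $\vartheta$, then (4) gives $\sum_\ell\int\psi_\ell\mu_\ell=\int\chi_jg_k$. These weights therefore isolate one Fourier coefficient of one link. For a cut-off $Q$, let

$$V_Q(\vartheta)=\sum_k\sum_{|j|\le Q}\|\psi_{jk}^\vartheta\|^2,$$

with $V_Q=\infty$ if one of the systems has no solution. By weak compactness, $V_Q$ is lower semicontinuous.

The size of $V_Q$ depends on arithmetic properties of $\vartheta$, which $\hat\theta$ need not inherit from $\theta$. We therefore proceed as follows.

1. Split the observations of each level and bin into two halves. Compute $\hat M$ and $\hat\theta$ from the first half, and bin averages $\tilde\mu^{(2)}$ from the second.

2. Let $\tilde\theta$ minimize $(1+n|\vartheta-\hat\theta|^2)V_Q(\vartheta)$ over $\Theta_{\hat M}$. If the minimum is infinite, set $\hat g=0$.

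3. Otherwise set
$$\hat b_{jk}=\sum_\ell\int(\psi^{\tilde\theta}_{jk})_\ell\,\tilde\mu^{(2)}_\ell,\qquad \hat g_k(u)=\frac1{2r}\operatorname{Re}\sum_{|j|\le Q}\hat b_{jk}e^{i\pi ju/r}.$$

## 4. Asymptotic properties

Constants can be moved between links, so we use the loss

$$d(\hat g,g)=\max_k\inf_{c\in\mathbb R}\|\hat g_k-g_k-c\|_{L^2(I)},$$

with $d=\infty$ if $\hat M\neq M$. For a vector of links $g^0$, let

$$\mathcal G=\{g:\max_k\|g_k-g_k^0\|_{H^s}\le\eta\}.$$

Uniform statements refer to $g\in\mathcal G$ and to error laws satisfying (M1), with $\theta$ fixed.

**Theorem 1**

*Assume (M1)–(M4). Let $\theta$ be generic and let $g^0$ satisfy (M5) and (M6). For sufficiently small $\eta>0$, uniformly over $\mathcal G$,*

$$P(\hat M=M)\to1,\qquad\hat\theta-\theta=O_p(n^{-1/2}).$$

*If $\theta$ is interior to $\Theta_M$, then for each $g\in\mathcal G$ the free entries of the estimator in section 3.1 satisfy*

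$$\sqrt n(\hat\theta-\theta)\xrightarrow{\mathcal D}N\Big(0,\ \sum_\ell\int_{-R}^Rw_\ell w_\ell^T\,\frac{\sigma^2(\mu_\ell)}{f_\ell}\Big),$$

*where $w_\ell(t)=(J^TJ)^{-1}J^TK_\ell(t;\theta)$ and $J=\partial_\vartheta U(\theta;\mu)$.*

The main results distinguish three cases, which exhaust $L>M\ge2$:

$$\text{(I) } L\ge\max(M+2,5);\qquad\text{(II) } L=\max(M+1,4);\qquad\text{(III) } M=2,\ L=3.$$

**Theorem 2**

*Assume (M1)–(M4). Take $Q\asymp n^{1/(2s+1)}$ in cases (I) and (II), and $Q\asymp n^{1/(2s+2)}$ in case (III). For almost every $\theta\in\Theta_M$, every $g^0$ satisfying (M5) and (M6), all sufficiently small $\eta>0$ and every $\epsilon>0$, uniformly over $\mathcal G$,*

$$d(\hat g,g)=\begin{cases}O_p(n^{-s/(2s+1)})&\text{in case (I)},\\ O_p(n^{-s/(2s+1)+\epsilon})&\text{in case (II)},\\ O_p(n^{-s/(2s+2)+\epsilon})&\text{in case (III)}.\end{cases}$$

For the lower bounds, let the errors be normal with a known positive constant variance, and let $M$ and $\theta$ be known. Put

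$$\mathcal R_n(e)=\inf_{\hat g}\sup_{g\in\mathcal G}P\{d(\hat g,g)\ge e\}.$$

**Theorem 3**

*Let $g^0$ satisfy (M5), let $\eta>0$, and let the entries of $\theta$ lie in $[-\rho,\rho]$.*

*(a) For every $\theta$ there is a $c>0$ with $\liminf\mathcal R_n(cn^{-s/(2s+1)})\ge1/8$.*

*(b) In case (II), for every generic $\theta$ and every $K<\infty$, $\liminf\mathcal R_n(Kn^{-s/(2s+1)})\ge1/8$.*

*(c) In case (III), for every $\theta$ there is a $c>0$ with $\liminf\mathcal R_n(cn^{-s/(2s+2)})\ge1/8$.*

*(d) For any $L$ and any positive sequence $e_n\to0$, there is a dense $G_\delta$ set of $\theta$ on which $\limsup\mathcal R_n(Ke_n)\ge1/4$ for every $K$.*

Theorems 2 and 3 imply the following.

**Corollary 1**

*Under the assumptions of theorem 2, for almost every $\theta$, the rate $n^{-s/(2s+1)}$ is attainable uniformly over $\mathcal G$ if and only if $L\ge\max(M+2,5)$. In all three cases, the minimax exponent is the same whether or not $M$, $\theta$ and $\sigma^2(\cdot)$ are known.*

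Part (d) shows that "almost every" cannot be replaced by "generic" in theorem 2, since generic matrices also form a dense $G_\delta$ set. There are coefficients that can be estimated at rate $n^{-1/2}$ while the links cannot be estimated even at rate $1/\log n$.

Monotonicity, which Chiou & Müller assume, does not improve the rates. If $s>3/2$ and the derivatives of the $g^0_k$ have no zeros on $[-R-\rho,R+\rho]$, then for small $\eta$ all links in $\mathcal G$ are strictly monotone there.

The three cases correspond to the values $\kappa\ge3$, $\kappa=2$ and $\kappa=1$ of

$$\kappa=\min(L-2,\ L-M+1).$$

The informal explanation is as follows. A fraction of about $\epsilon^\kappa$ of the unit frequency bands contain a complex $z$ at which $A_\theta(z)$ is within $\epsilon$ of losing rank. Such a band inflates the variance by about $\epsilon^{-2}$, so the average inflation is finite only when $\kappa>2$.

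## 5. Concluding remarks

Additivity allows the levels of a factor to take the place of continuous predictors. Theorems 1 and 2 also apply to $q$ general discrete predictors, with $L=q+1$. One retains $q+1$ affinely independent support points that satisfy (M2), so that $\theta$ is an invertible linear function of the coefficients.

The medfly design, with $M=4$ and $L=7$, has enough levels for case (I). However, the published coefficients correspond to shifts of up to about 200 days, far too large for (M4). Our theorems therefore do not validate that particular fit.

We have not determined the shortest admissible range, or the exact subpolynomial factors in cases (II) and (III). The estimator of $\theta$ is not claimed to be efficient. The procedure uses $s$ and requires global minimization.

## References

Baraud, Y. & Birgé, L. (2014). Estimating composite functions by model selection. *Ann. Inst. H. Poincaré Probab. Statist.* **50**, 285-314.

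Berenstein, C.A. & Yger, A. (1983). Le problème de la déconvolution. *J. Funct. Anal.* **54**, 113-160.

Buja, A., Hastie, T. & Tibshirani, R. (1989). Linear smoothers and additive models. *Ann. Statist.* **17**, 453-510.

Casey, S.D. & Walnut, D.F. (1994). Systems of convolution equations, deconvolution, Shannon sampling, and the wavelet and Gabor transforms. *SIAM Rev.* **36**, 537-577.

Chen, H. (1991). Estimation of a projection-pursuit type regression model. *Ann. Statist.* **19**, 142-157.

Chen, Y. & Samworth, R.J. (2016). Generalized additive and index models with shape constraints. *J. Roy. Statist. Soc. Ser. B* **78**, 729-754.

Chiou, J.-M. & Müller, H.-G. (2003). Quasi-likelihood regression with multiple indices and smooth link and variance functions. Revised manuscript; published in *Scand. J. Statist.* **31** (2004).

De Canditiis, D. & Pensky, M. (2006). Simultaneous wavelet deconvolution in periodic setting. *Scand. J. Statist.* **33**, 293-306.

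Demailly, J.-P. (2012). *Complex analytic and differential geometry.* Institut Fourier, Grenoble.

Friedman, J.H. & Stuetzle, W. (1981). Projection pursuit regression. *J. Amer. Statist. Assoc.* **76**, 817-823.

Härdle, W. & Marron, J.S. (1990). Semiparametric comparison of regression curves. *Ann. Statist.* **18**, 63-89.

Horowitz, J.L. & Härdle, W. (1996). Direct semiparametric estimation of single-index models with discrete covariates. *J. Amer. Statist. Assoc.* **91**, 1632-1640.

Ichimura, H. & Lee, L.-F. (1991). Semiparametric least squares estimation of multiple index models: single equation estimation. In *Nonparametric and semiparametric methods in econometrics and statistics*, 3-49. Cambridge University Press.

Johnstone, I.M. & Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* **32**, 1781-1804.

Lin, W. & Kulasekera, K.B. (2007). Identifiability of single-index models and additive-index models. *Biometrika* **94**, 496-501.

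Mammen, E., Linton, O. & Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27**, 1443-1490.

Omlor, L. & Giese, M.A. (2011). Anechoic blind source separation using Wigner marginals. *J. Mach. Learn. Res.* **12**, 1111-1148.

Pensky, M. & Sapatinas, T. (2011). Multichannel boxcar deconvolution with growing number of channels. *Electron. J. Stat.* **5**, 53-82.

Skoda, H. (1978). Morphismes surjectifs de fibrés vectoriels semi-positifs. *Ann. Sci. École Norm. Sup.* **11**, 577-611.

Xu, G., Liu, H., Tong, L. & Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* **43**, 2982-2993.

Yuan, M. (2011). On the identifiability of additive index models. *Statist. Sinica* **21**, 1901-1911.

## Appendix A. Proof of identifiability

Let $T(z)$ be the $M\times M$ matrix with columns $e_1$ and $(e_k-e_1)/z$, $k\ge2$. Then $\tilde A_\theta=A_\theta T$ is entire, and

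$$\tilde A_\theta(0)=[\mathbf 1,\ i(\theta_2-\theta_1),\dots,i(\theta_M-\theta_1)].\tag{5}$$

This matrix has rank $M$, because its first row is $(1,0,\dots,0)$ and the $\boldsymbol\beta_k$ are independent. Hence $A_\theta(z)$ has full column rank for small $z\neq0$. The same holds for every $\vartheta\in\Theta_m$.

*Proof of proposition 1(a).* By (2) and (M6), $\det[A_\vartheta(z),e^{iz\theta_k}]_S\equiv0$ for all $k$ and $S$. For small $z\ne0$, the range of $A_\theta(z)$ therefore lies in that of $A_\vartheta(z)$. So $m=M$ and the ranges coincide. Each column $v$ of $\vartheta$ consequently satisfies

$$\det[A_\theta(z),e^{izv}]_S\equiv0\quad\text{for all }S.\tag{6}$$

Let $\mathcal V$ be the rational span of the entries of $\theta$ and $v$. For a $\mathbb Q$-linear map $\lambda:\mathcal V\to\mathbb R$, put $X=(e^{\lambda(\theta_{\ell k})})$. The first row of $X$ consists of ones. By genericity, the other entries can be any positive numbers.

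Identity (6) says that terms with equal exponents cancel, and this remains true after applying $\lambda$ to the exponents. Thus $e^{\lambda(v)}$ lies in the range of $X$ whenever $X$ has rank $M$.

Fix $\ell\ne\ell'$, and consider the real vector space of maps $\lambda$ for which rows $\ell$ and $\ell'$ of $X$ agree. Since $L-1\ge M$, the rank of $X$ is $M$ on a non-empty open subset of this space. The linear functional $\lambda\mapsto\lambda(v_\ell-v_{\ell'})$ vanishes on that subset, and hence on the whole space. Therefore

$$v_\ell-v_{\ell'}\in\operatorname{span}_{\mathbb Q}\{\theta_{\ell k}-\theta_{\ell'k}:1\le k\le M\}.$$

Taking $\ell'=1$ gives $v_\ell=\sum_kq_{\ell k}\theta_{\ell k}$. Taking $\ell,\ell'\ge2$ and using genericity shows that $q_{\ell k}=q_k$ does not depend on $\ell$. So $e^{\lambda(v_\ell)}=\prod_kX_{\ell k}^{q_k}$.

Now fix the first $M$ rows of $X$ to be independent. They determine the vector $\mathbf c$ with $e^{\lambda(v)}=X\mathbf c$. Varying row $M+1$ gives $\prod_kx_k^{q_k}=\sum_kc_kx_k$ on $(0,\infty)^M$, which forces $q$ to be a coordinate vector. Thus $v$ is a column of $\theta$. The columns of $\vartheta$ are distinct and ordered, so $\vartheta=\theta$. ∎

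*Proof of proposition 1(b).* Differentiate (2) with $v=\theta_k$. Perturbing a column other than the $k$th leaves a repeated column in the determinant. The derivative in (b) is therefore $\sum_{k,a}c_{ka}g_k'(\cdot+a)$. Here $\sum_ac_{ka}e^{iza}$ is the determinant of $[A_\theta(z),e^{iz\theta_k}]_S$ with its $k$th column multiplied entrywise by $h_k$.

Integrating and using (M6) gives $c_{ka}=0$ for all $k$ and $a$. Choose $S$ to contain 1 and $\ell$. Consider an exponent obtained by assigning these two rows to the two copies of column $k$. By genericity, exactly two terms of the determinant have this exponent, and their coefficients sum to $\pm(h_{\ell k}-h_{1k})$. Hence $h_{\ell k}=0$. ∎

## Appendix B. Proof of theorems

The letters $c$ and $C$ denote positive constants that may change from line to line.

*Proof of theorem 1.* On a bin $B$ we have $|E\tilde\mu_\ell-\mu_\ell|\le\int_B|\mu_\ell'|$, so $\|E\tilde\mu-\mu\|_2=O(n^{-2/3})$. By (M1), (M2) and the Cauchy–Schwarz inequality, every $\psi\in L^2$ satisfies

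$$E\Big|\sum_\ell\int\psi_\ell(\tilde\mu_\ell-\mu_\ell)\Big|^2\le C\|\psi\|^2/n.\tag{7}$$

Put $\|u\|_*=\sum_\ell\int_{-R}^R|\int_{-R}^tu_\ell|\,dt$. Applying (7) to indicator functions gives $E\|\tilde\mu-\mu\|_*=O(n^{-1/2})$. The kernels $K_\ell$ vanish near $\pm R$. Integration by parts in (3) therefore bounds $U(\vartheta;u)$ and its first two derivatives in $\vartheta$ by $C\|u\|_*$, for all $\vartheta$ with entries in $[-\rho,\rho]$.

For $g=g^0$, proposition 1 and compactness show that $J$ is injective and that

$$\|U(\vartheta;\mu)\|\ge c|\vartheta-\theta|\ \text{ on }\Theta_M,\qquad\|U(\vartheta;\mu)\|\ge c\ \text{ on }\Theta_m,\ m<M.$$

Replacing $g^0$ by $g\in\mathcal G$ changes $U$ by a function whose $C^1$ norm is $O(\eta)$ and which, for $m=M$, vanishes at $\theta$. These properties therefore persist for small $\eta$.

It follows that $P(\hat M=M)\to1$. On this event,

$$c|\hat\theta-\theta|\le2\sup_\vartheta\|U(\vartheta;\tilde\mu-\mu)\|=O_p(n^{-1/2}).$$

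For interior $\theta$, expanding the first-order condition gives

$$\hat\theta-\theta=-\sum_\ell\int w_\ell(\tilde\mu_\ell-\mu_\ell)+O_p(n^{-1}).$$

The sum has mean $O(n^{-2/3})$. It weights the error of observation $i$ by $n^{-1}\{w_{\ell_i}(t_i)/f_{\ell_i}(t_i)+o(1)\}$, uniformly in $i$. Lyapunov's theorem completes the proof. ∎

From now on, $x$ and $y$ denote the real and imaginary parts of $z$, and integrals over sets of $z$ are with respect to area. Let $\delta(A)$ be the smallest singular value of an $L\times M$ matrix $A$, and put

$$W_v(A)=\frac{\{\operatorname{tr}(A^*A)^{-1}\}^{v/2}}{\det(A^*A)}\asymp\frac{\delta(A)^{-v}}{\det(A^*A)}.$$

Write $W_v^{e}$ for the same expression with $A^*A$ replaced by $A^*A+e^2\,\mathrm{Id}$.

Lemma 1 bounds $W_v$ for random matrices. Lemma 2 transfers the bound to $A_\theta(z)$, and lemma 3 turns it into a bound for $V_Q(\theta)$.

**Lemma 1**

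*Let $Z_y$ be the $L\times M$ matrix with entries $e^{i\xi_{\ell k}-y\tau_{\ell k}}$. Here the $\xi_{\ell k}$ are uniform on $[0,2\pi]$, the $\tau_{\ell k}$ are uniform on $[-\rho-1,\rho+1]$, and all are independent. For $L>M\ge2$, $0<v<\kappa$ and $H<\infty$,*

$$\int_{-H}^HE\,W_v(Z_y)\,dy<\infty.$$

*Proof.* First let $M=2$, so that $\kappa=L-2$. Divide each row by its first entry, and then the second column by its first entry. This changes the singular values by bounded factors. The first column becomes $\mathbf 1$, and the second has entries $1$ and $e^{iw_\ell-y\Delta_\ell}$, $\ell\ge2$. The vector $w$ is uniform on $[-\pi,\pi]^{L-1}$. The vector $\Delta$ is independent of $w$, is bounded and has a bounded density. Hence

$$W_v(Z_y)\le C(|w|+|y||\Delta|)^{-v-2}.$$

Since $v+2<L$, the integral over $(w,y)$ is at most $C/|\Delta|$. This has finite mean because $L-1\ge2$.

Now let $M\ge3$, so that $2M+\kappa=M+L+1$.

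*Step 1: separating the rows.* Let $d_1\ge\dots\ge d_M$ be the singular values of $A$. In singular coordinates, the first $M-1$ coordinates of a uniform unit vector $\mathbf c\in\mathbb C^M$ are uniform on a ball. The event that $|c_k|\le d_M/(\sqrt Md_k)$ for all $k<M$ thus has probability $c\,d_M^{2M}/\det(A^*A)$. On this event $|A\mathbf c|^2\le2d_M^2$. Therefore

$$W_v(A)\le C\int_{|\mathbf c|=1}|A\mathbf c|^{-2M-v}\,d\mathbf c.\tag{8}$$

Since $Z_y$ is bounded, we may take $v$ close enough to $\kappa$ that $p=2(2M+v)/(2M+\kappa)$ lies in $(1,2)$. Then

$$|Z_y\mathbf c|^{-2M-v}\le\prod_{\ell\le M+1}|(Z_y\mathbf c)_\ell|^{-p}\prod_{\ell>M+1}|(Z_y\mathbf c)_\ell|^{-p/2}.$$

Each factor in the second product has uniformly bounded mean. To see this, integrate over the phase attached to the largest coordinate of $\mathbf c$. Use $p/2<1$ and the inequality $|ae^{i\xi}+w|\ge a|\sin(\xi-\arg w)|$ for $a>0$.

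Let $\zeta$ be one row of $Z_y$, and put $F(\mathbf c)=E|\sum_kc_k\zeta_k|^{-p}$. By (8) and independence of the rows, it suffices to prove

$$\int_{-H}^H\int_{|\mathbf c|=1}F(\mathbf c)^{M+1}\,d\mathbf c\,dy<\infty.\tag{9}$$

By symmetry, assume $|c_1|\ge\dots\ge|c_M|$. For a large constant $C_1$, the function $F$ is bounded where $|c_1|>C_1|c_2|$. On the remaining region, homogeneity lets us use the coordinates

$$c_2=1,\qquad1\le|c_1|\le C_1,\qquad1\ge|c_3|\ge\dots\ge|c_M|.$$

In these coordinates the measure induced by the sphere is comparable to Lebesgue measure. Put $a=|c_3|$. Put $b=|c_4|$ if $M\ge4$, and $b=|y|$ if $M=3$. Fix $q\in(p-1,1)$.

*Step 2: two bounds for $F$.* As a planar random vector, $\zeta_k$ has the radial characteristic function $\Phi(t)=EJ_0(te^{-y\tau})$. The Bessel function satisfies $J_0(u)=(2/\pi u)^{1/2}\cos(u-\pi/4)+O(u^{-3/2})$. One integration by parts in $\tau$ then gives

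$$|\Phi(t)|\le C(1+t)^{-1/2}(1+|y|t)^{-1}.$$

Write $|w|^{-p}$ as a scale mixture of Gaussian functions, and apply Fourier inversion to each. This gives

$$F(\mathbf c)\le C\int_0^\infty t^{p-1}\prod_k|\Phi(|c_k|t)|\,dt\le C+C\int_1^\infty t^{p-2}(at)^{-q/2}(bt)^{-q/2}\,dt\le C(ab)^{-q/2}.$$

Next let $h(w)=E|w+\sum_{k\ge2}c_k\zeta_k|^{-p}$. Its planar Fourier transform at radius $t$ is $Ct^{p-2}\prod_{k\ge2}\Phi(|c_k|t)$. By Plancherel's theorem,

$$\|h\|_2^2\le C\int_0^\infty t^{2p-3}\Phi(t)^2\Phi(at)^2\,dt\le C+C\int_1^\infty t^{2p-4}(at)^{-q}\,dt\le Ca^{-q}.$$

Since $F(\mathbf c)=Eh(c_1\zeta_1)$, Jensen's inequality gives $\int F^2\,dc_1\le Ca^{-q}$.

*Step 3: integration.* The two bounds imply

$$\int F^{M+1}\,dc_1\le Ca^{-q}(ab)^{-q(M-1)/2}.$$

For $M=3$ the right side is $Ca^{-2q}|y|^{-q}$. It is integrable in $(c_3,y)$ because $q<1$.

For $M\ge4$, integration over $c_4,\dots,c_M$ amounts to integration against $b^{2M-7}db$ on $(0,a)$. This converges because $q(M-1)/2<2M-6$, and leaves $Ca^{2M-6-qM}$. That is integrable over the unit disc because $qM<2M-4$. This proves (9). ∎

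Let $\nu=1$ in case (I). Let $\nu$ be any number above 1 in case (II), and any number above 2 in case (III).

**Lemma 2**

*For almost every $\theta$, the following hold.*

*(a) $A_\theta(z)$ has rank $M$ for every $z\ne0$.*

*(b) For every such $\nu$ and every $H\ge1$ there are $v>2$ and $C$ such that, for $Q=1,2,4,\dots$,*

$$\int_{\Omega_Q}W_v(A_\theta(z))\le CQ^\nu,\qquad\Omega_Q=\{Q\le|x|\le2Q,\ |y|\le H\}.$$

*Proof.* Draw all $LM$ entries of $\theta$ independently and uniformly from $[-\rho,\rho]$. Subtracting the first row from every row preserves the rank of $A_\theta(z)$, and changes $W_v$ by a bounded factor on each horizontal strip. The resulting free entries have positive density on $(-\rho,\rho)^{(L-1)M}$. It therefore suffices to prove the assertions almost surely for this random matrix.

For (a), take $L=M+1$ and use induction on $M$, the case $M=1$ being trivial. The determinant of the first $M$ rows almost surely has only countably many zeros. At each zero $z\neq0$, the induction hypothesis shows that this block has a one-dimensional kernel, spanned by some $\mathbf c$. The sum $\sum_kc_ke^{iz\theta_{M+1,k}}$ is a non-zero analytic function of the last row, and so is almost surely non-zero. This proves (a).

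For (b), put $\delta_Q=\min_{\Omega_Q}\delta(A_\theta(z))$. We first show that almost surely, for all $0<v<\kappa$ and $\epsilon>0$,

$$\int_{\Omega_Q}W_v\le CQ^{1+\epsilon},\qquad\delta_Q\ge cQ^{-(1+\epsilon)/v}.\tag{10}$$

It is enough to consider countably many $v$, $\epsilon$ and $H$. On the strip, $A_\theta$ is bounded and Lipschitz. Integrating over the points within distance $\delta_Q+e$ of a minimizer of $\delta$ gives

$$\int_{\Omega_Q}W_v^e\ge c(\delta_Q+e)^{-v},\qquad0\le e\le1.\tag{11}$$

Thus the first bound in (10) implies the second.

Suppose $\kappa\ge2$, and let $z\in\Omega_Q$ with $Q\ge2\pi$. Take $\tau$ and $\xi$ as in lemma 1. The density of $\theta_{\ell k}$ is at most a constant times that of $\tau_{\ell k}+\xi_{\ell k}/x$. For entries of the latter form, $x\tau+\xi$ is uniform modulo $2\pi$ and independent of $\tau$. Hence $A_\theta(z)=Z+O(1/Q)$, where $Z$ has the law of $Z_y$. This implies $Z^*Z\le C(A_\theta^*A_\theta+Q^{-2}\mathrm{Id})$, and so

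$$E\,W_v^{1/Q}(A_\theta(z))\le C\,E\,W_v(Z_y).$$

Lemma 1, Markov's inequality and the Borel–Cantelli lemma give $\int_{\Omega_Q}W_v^{1/Q}\le CQ^{1+\epsilon}$ almost surely.

Apply (11) with $e=1/Q$, $v=3/2$ and $\epsilon=1/4$. It shows that $\delta_Q\ge1/Q$ for all large $Q$. Then $W_v\le CW_v^{1/Q}$ on $\Omega_Q$, which proves (10) for large $Q$. Part (a) covers the remaining $Q$.

Suppose $\kappa=1$. As in lemma 1, $W_v\le C(|y|+\|x\Delta\|)^{-v-2}$, where $C$ may depend on $\theta$. Here $\|\cdot\|$ is distance to $2\pi\mathbb Z^2$, and $\Delta_\ell=\theta_{\ell2}-\theta_{\ell1}-\theta_{12}+\theta_{11}$ for $\ell=2,3$. For $|x|\ge1$, the density of $x\Delta$ modulo $2\pi$ is uniformly bounded. Thus

$$E\int_{\Omega_Q}(|y|+\|x\Delta\|)^{-v-2}\le CQ\qquad(v<1),$$

and the Borel–Cantelli lemma again gives (10).

For $v'>v$ we have $W_{v'}\le C\delta^{v-v'}W_v$. So (10) implies $\int_{\Omega_Q}W_{v'}\le CQ^{(1+\epsilon)v'/v}$. Letting $v\uparrow\kappa$, $v'\downarrow2$ and $\epsilon\downarrow0$ proves (b) in cases (II) and (III).

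In case (I) we must remove the $\epsilon$. Take $v=9/4$ and $e=Q^{-\epsilon'}$, with $\epsilon'>0$ chosen below. Separating the cases $\delta\ge e$ and $\delta<e$ gives

$$W_v\le CW_v^e+Ce^{1/2}W_{v+1/2}.$$

Since $v+1/2<3\le\kappa$, the second term has integral $O(Q)$ by (10) with $\epsilon=\epsilon'/2$.

For the first term, let $N=LM$, and define a function on the $N$-torus by

$$\Gamma_y(w)=W_v^e\big((e^{iw_{\ell k}-y\theta_{\ell k}})\big).$$

Its derivatives up to order $2N+2$ are bounded by $Ce^{-C_2}$, where $C_2$ depends only on $L$ and $M$. Choose $\epsilon'=1/C_2$, so that this bound is $CQ$.

By the Borel–Cantelli lemma, almost surely $|m\cdot\theta|\ge c|m|^{-N-1}$ for all non-zero $m\in\mathbb Z^N$. Let $\bar\Gamma_y$ be the mean of $\Gamma_y$ over the torus. Integrating the Fourier series term by term gives

$$\Big|\int_Q^{2Q}\Gamma_y(\pm x\theta)\,dx-Q\bar\Gamma_y\Big|\le CQ\sum_{m\ne0}|m|^{-2N-2}|m|^{N+1}\le CQ.$$

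Finally, $\int_{-H}^H\bar\Gamma_y\,dy\le\int_{-H}^HE\{W_v(Z_y)\mid\tau=\theta\}\,dy$. The right side does not depend on $Q$, and is almost surely finite by lemma 1. This proves (b) with $\nu=1$. ∎

We use the following theorem of Skoda (1978), specialized to trivial bundles over $\mathbb C$; see also Demailly (2012, chapter VIII, section 9).

*Let $G$ be an entire $M\times L$ matrix of rank $M$ everywhere, with $L>M$. Let $\Lambda$ be smooth and subharmonic, let $\alpha>1$, and put $\omega=\det(GG^*)^{-\alpha}e^{-\Lambda}$. For every entire $f:\mathbb C\to\mathbb C^M$ for which the right side below is finite, there is an entire $h$ with $Gh=f$ and*

$$\int_{\mathbb C}|h|^2\omega\le\frac\alpha{\alpha-1}\int_{\mathbb C}f^*(GG^*)^{-1}f\,\omega.\tag{12}$$

**Lemma 3**

*Assume (M3) and (M4). If $\theta$ is generic and satisfies the conclusions of lemma 2, then $V_Q(\theta)\le CQ^\nu$ for all $Q\ge1$.*

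*Proof.* Write $A=A_\theta$ and $\mathcal F\psi(z)=\int\psi(t)e^{izt}dt$. Equation (4) is equivalent to $A^T\mathcal F\psi=(\mathcal F\chi_j)e_k$.

The determinant of the first $M$ rows of $A$ has coefficients $\pm1$ and distinct exponents in $[-M\rho,M\rho]$. An extreme exponent dominates for large $|y|$. We can therefore choose $H\ge1$ such that

$$\det(A^*A)\ge ce^{-2M\rho|y|}\qquad\text{for }|y|\ge H.\tag{13}$$

Take $v>2$ from lemma 2, and choose $\alpha>1$ with $2M(\alpha-1)<\min(1,v-2)$. Put $a=R-\alpha M\rho>0$. With $T$ as in appendix A, apply (12) to

$$G=\tilde A_\theta^T,\qquad f=(\mathcal F\chi_j)\,T^Te_k,\qquad\Lambda=\alpha(M-1)\log(1+|z|^2)+2a\sqrt{1+y^2}.$$

The matrix $G$ has full rank everywhere, by (5) and lemma 2(a). The vector $f$ is entire because $\mathcal F\chi_j(0)=0$. The equation $Gh=f$ is equivalent to $A^Th=(\mathcal F\chi_j)e_k$.

Since $\det(GG^*)=|z|^{-2(M-1)}\det(A^*A)$, we have

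$$\omega\asymp\det(A^*A)^{-\alpha}e^{-2a|y|}\qquad\text{for }|z|\ge1.$$

As $\det(A^*A)\le Ce^{2M\rho|y|}$, it follows that $\omega\ge ce^{-2R|y|}$ on $\mathbb C$.

Suppose the right side of (12) is finite. The sub-mean-value inequality then shows that $|h(z)|e^{-R|y|}$ is bounded and that $\int_{\mathbb R}|h|^2\le C\int_{\mathbb C}|h|^2\omega$. By the Paley–Wiener theorem, $h=\mathcal F\psi$ for some $\psi\in L^2$ supported in $[-R,R]$. This $\psi$ solves (4). Hence $V_Q(\theta)$ is at most a constant times the sum of the right sides of (12), over $k$ and $|j|\le Q$.

The quantity $f^*(GG^*)^{-1}f$ is the smallest squared norm of a pointwise solution of $Gh=f$. For $z\ne0$ it is therefore at most $|\mathcal F\chi_j|^2\delta(A)^{-2}$. Also $\mathcal F\chi_j(z)=\mathcal F\chi(z-\pi j/r)-a_j\mathcal F\chi(z)$, with $\sum_j|a_j|^2<\infty$. Thus, for any fixed $N>\nu$,

$$\sum_{|j|\le Q}|\mathcal F\chi_j(z)|^2\le Ce^{2r|y|}(1+|x|/Q)^{-N}.$$

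We bound the summed integrals over three regions.

1. On $\{|x|\le1,\ |y|\le H\}$, the sum $\sum_j|\mathcal F\chi_j(z)/z|^2$ is bounded uniformly in $Q$, by the maximum principle. The contribution is $O(1)$.

2. On $\{|x|\ge1,\ |y|\le H\}$,
$$\delta^{-2}\det(A^*A)^{-\alpha}\le\delta^{-2-2M(\alpha-1)}\det(A^*A)^{-1}\le CW_v.$$
Summing lemma 2(b) over dyadic blocks gives a contribution $O(Q^\nu)$.

3. On $\{|y|\ge H\}$, use (13) and $\delta^{-2}\le Ce^{2(M-1)\rho|y|}/\det(A^*A)$. The summed integrand is at most $C(1+|x|/Q)^{-N}e^{2b|y|}$, where by (M4)
$$b=r-R+(2M+2\alpha M-1)\rho\le\{2M(\alpha-1)-1\}\rho<0.$$
The contribution is $O(Q)$. ∎

*Proof of theorem 2.* Let $\theta$ be as in lemma 3. Each half-sample satisfies (M2) with $f_\ell/2$, so theorem 1 and (7) apply to it. Work on the event $\hat M=M$, and condition on the first half.

Let $\mu^{\tilde\theta}$ be the mean (1) with the true links and coefficients $\tilde\theta$. By (M5), $\|\mu^{\tilde\theta}-\mu\|_2\le C|\tilde\theta-\theta|$. By (4), the numbers $b_{jk}=\int\chi_jg_k$ satisfy

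$$\hat b_{jk}-b_{jk}=\sum_\ell\int(\psi_{jk}^{\tilde\theta})_\ell\,(\tilde\mu_\ell^{(2)}-\mu_\ell^{\tilde\theta}).$$

Put $Y=1+n|\hat\theta-\theta|^2=O_p(1)$. By (7) and the definition of $\tilde\theta$, the conditional mean of $\sum_{j,k}|\hat b_{jk}-b_{jk}|^2$ is at most

$$\frac Cn(1+n|\tilde\theta-\theta|^2)V_Q(\tilde\theta)\le\frac{CY}n(1+n|\tilde\theta-\hat\theta|^2)V_Q(\tilde\theta)\le\frac{CY^2}nV_Q(\theta).$$

The numbers $b_{jk}/(2r)$ are the Fourier coefficients on $[-r,r]$ of $\chi(g_k-\bar g_k)$, where $\bar g_k=\int\chi g_k/\int\chi$. This function has uniformly bounded periodic $H^s$ norm, and equals $g_k-\bar g_k$ on $I$. Parseval's identity and lemma 3 give

$$d(\hat g,g)^2=O_p(Q^{-2s}+Q^\nu/n).$$

The stated choices of $Q$ complete the proof. ∎

**Lemma 4**

*In the setting of theorem 3, fix a sufficiently large $\lambda$, and let $\mathcal J\subset\{1,\dots,Q\}$ be non-empty. Suppose that for each $j\in\mathcal J$ there are $z_j\in\mathbb C$, a unit vector $\mathbf c_j\in\mathbb C^M$ and $\delta_j>0$ with*

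$$|z_j-\lambda j|\le1,\qquad|c_{j1}|^2\ge1/(4M),\qquad|A_\theta(z_j)\mathbf c_j|\le\delta_j.$$

*Put $\Sigma=\sum_j\delta_j^{-2}$. Then $\mathcal R_n\big(c\min(Q^{-2s},\Sigma/n)^{1/2}\big)\ge1/8$, where $c>0$ does not depend on $n$, $Q$, $\mathcal J$ or the $z_j,\mathbf c_j,\delta_j$.*

*Proof.* Let $\chi^+\in C_c^\infty(\mathbb R)$ equal one on $[-R-\rho,R+\rho]$. Define the vector of functions $h_j(u)=\chi^+(u)\operatorname{Re}(\mathbf c_je^{iz_ju})$. Its Fourier transform decays rapidly away from $\pm\lambda j$. Hence, for real $b_j$,

$$\Big\|\sum_jb_jh_j\Big\|_{H^s}^2\le CQ^{2s}\sum_jb_j^2.$$

Take a non-zero smooth weight with values in $[0,1]$ and support in $I$. Consider the weighted Gram matrix of the first coordinates $h_{j1}$ together with the constant function, indexed by $j=0$. For large $\lambda$ its diagonal is bounded below, and its off-diagonal entries are $O((\lambda|j-j'|)^{-2})$. Diagonal dominance gives

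$$d\Big(\sum_jb_jh_j,\,0\Big)^2\ge c\sum_jb_j^2.\tag{14}$$

We now use Assouad's argument. Take $b_j^2=c_0\delta_j^{-2}\min(1/n,Q^{-2s}/\Sigma)$ and put $B=\sum_jb_j^2$. For small $c_0$, all the vertices $g^0+\sum_j\epsilon_jb_jh_j$, with $\epsilon_j\in\{0,1\}$, lie in $\mathcal G$. Changing one $\epsilon_j$ changes every mean by at most $Cb_j\delta_j\le C(c_0/n)^{1/2}$. So for small $c_0$, adjacent laws are within total variation distance $1/2$.

Under the uniform prior, any estimator of $\epsilon_j$ then errs with probability at least $1/4$. The loss $\sum_jb_j^21_{\{\hat\epsilon_j\ne\epsilon_j\}}$ has mean at least $B/4$ and never exceeds $B$. It is therefore at least $B/8$ with probability at least $1/8$. Apply this to the vertex nearest to $\hat g$, and use (14). ∎

*Proof of theorem 3.* For (a), apply lemma 4 to all $j\le Q$, with $z_j=\lambda j$, $\mathbf c_j=e_1$, $\delta_j=\sqrt L$ and $Q\asymp n^{1/(2s+1)}$.

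For (c), put $\Delta_\ell=\theta_{\ell2}-\theta_{\ell1}$, and choose a large $\lambda$ with $\lambda\Delta_2\in2\pi\mathbb Z$. By Dirichlet's theorem, there is a $1\le j\le Q$ for which $\lambda j\Delta_3$ is within $2\pi/Q$ of $2\pi\mathbb Z$. Apply lemma 4 to this single $j$, with $z_j=\lambda j$, $\mathbf c_j=(1,-1)/\sqrt2$, $\delta_j=2\pi/Q$ and $Q\asymp n^{1/(2s+2)}$.

For (b), let $\mathbb T$ be the torus of $L\times M$ matrices whose entries have modulus one and whose first row consists of ones. Write $\circ$ for the entrywise product. Let $E_\epsilon$ be the open set of $w\in\mathbb T$ such that

$$|\{w\circ A_\theta(z)\}\mathbf c|<\epsilon$$

for some $|z|<1$ and some unit vector $\mathbf c$ with $|c_1|^2>1/(4M)$. We claim that $E_\epsilon$ has Haar measure at least $c\epsilon^2$ for $0<\epsilon\le1$.

Suppose $M=2$ and $L=4$, and take $\mathbf c=(1,-1)/\sqrt2$. The first coordinate of $\{w\circ A_\theta(z)\}\mathbf c$ is zero. Since $\theta_{22}\neq\theta_{21}$, with positive probability some real $z\in(-1,1)$ makes the second coordinate zero. Given that $z$, the other two coordinates are independent, and each is smaller than $\epsilon/2$ in modulus with probability at least $c\epsilon$.

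Suppose $M\ge3$ and $L=M+1$, and put $\zeta=e^{2\pi i/M}$. Let $w^0$ be the square matrix with rows $(\zeta^{a(k-1)})_{k\le M}$, $a=0,\dots,M-2$, followed by a row of ones. Its kernel is spanned by $\mathbf c^0=M^{-1/2}(\zeta^{k-1})_{k\le M}$.

Form the entrywise product of $w^0$ with the first $M$ rows of $A_\theta(z)$. Its determinant vanishes at $z=0$. It does not vanish identically, because its exponents are distinct. By Hurwitz's theorem, whenever the first $M$ rows of $w$ are close enough to $w^0$, the corresponding block is singular at some $z$ near zero. It then has a unit kernel vector $\mathbf c$ near $\mathbf c^0$.

The last coordinate of $\{w\circ A_\theta(z)\}\mathbf c$ has the conditional law of $\sum_kb_ke^{i\xi_k}$, with independent uniform phases and all $b_k$ near $M^{-1/2}$. For equal $b_k$, this sum vanishes at the phases of a regular $M$-gon. Its derivative in the phases has real rank two there, since $M\ge3$. By the implicit function theorem, the sum is smaller than $\epsilon$ in modulus with probability at least $c\epsilon^2$, uniformly for nearby $b_k$. Fubini's theorem proves the claim.

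Now choose a large $\lambda$ such that $2\pi$ and the numbers $\lambda\theta_{\ell k}$, $\ell\ge2$, are rationally independent. By Weyl's theorem, $w_j=A_\theta(\lambda j)$ is equidistributed in $\mathbb T$. Note that $A_\theta(\lambda j+z)=w_j\circ A_\theta(z)$.

Fix an integer $N$ and let $\mathcal J=\{j\le Q:w_j\in E_1\}$. For $j\in\mathcal J$ put $\delta_j=2^{-m}$, where $m\le N$ is the largest integer with $w_j\in E_{2^{-m}}$. For all large $Q$,

$$\Sigma\ge\frac34\sum_{m=0}^N4^m\,\#\{j\le Q:w_j\in E_{2^{-m}}\}\ge cNQ,$$

with $c$ independent of $N$. Lemma 4, with $Q=\lceil(n/N)^{1/(2s+1)}\rceil$, gives $\mathcal R_n(c(N/n)^{s/(2s+1)})\ge1/8$ for large $n$. Since $N$ is arbitrary, (b) follows.

For (d), let $\theta^*$ have rational entries. Choose a real $z\ne0$ for which all entries of $A_{\theta^*}(z)$ equal one. Let $g^1\in\mathcal G$ be $g^0$ plus a small non-zero multiple of $\chi^+(u)\cos(zu)(1,-1,0,\dots,0)$. At $\theta^*$, the links $g^0$ and $g^1$ give the same means, while $d_0=d(g^0,g^1)>0$.

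Given $N$, choose $n\ge N$ with $Ne_n<d_0/2$. On a neighbourhood of $\theta^*$, the two laws for $n$ observations are within total variation distance $1/2$. Hence $\mathcal R_n(Ne_n)\ge1/4$ there. The union of these neighbourhoods over $\theta^*$ is open and dense. The intersection of these unions over $N$ is the required set, and it is dense by Baire's theorem. ∎
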